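# Sharp concentration and the exact phase transition of higher-order spectral clustering under weighted stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order spectral clustering replaces the adjacency matrix of a network by a motif adjacency matrix. Its known guarantees under weighted stochastic block models are upper bounds with unspecified constants, which cannot decide when it beats edge-based clustering. We determine its performance at the detection scale for every clique motif. We first prove a concentration inequality with the optimal leading constant. For triangles it holds for edge densities $p\ge n^{-2/3}$. We then show that the spectral embedding is informative exactly when an explicit parameter $\theta$ exceeds one. In that case, with two communities, the misclustered fraction converges to $\Phi(-\sqrt{\theta^2-1})$. It follows that triangles beat edges exactly when $np^2$ asymptotically exceeds $(9+3\kappa)/(8\kappa)$, where $\kappa$ is the squared coefficient of variation of the weights.

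## 1 Introduction

Small subgraphs, or motifs, are widely used to find communities in networks. A standard procedure records for each pair of nodes the motifs containing both, and applies spectral clustering to the resulting matrix (Benson et al., 2016; Tsourakakis et al., 2017). Whether this helps is a delicate question, because motifs amplify both the signal and the noise.

Guo, Zhang and Chang (2022) studied the question for triangles under a weighted stochastic block model (WSBM) with $n$ nodes, $K$ communities, edge density $p$ and mean weight $\alpha$. They assume $np^2\gtrsim\log n$ and $n\alpha p\gtrsim(\log n)^\beta$ with $0<\beta<1$. Their two main theorems bound the noise in the motif matrix by $C\sqrt{n^3\alpha p^5}$ and the misclustering loss by $CK^3/(n\alpha p)$. They ask for tighter bounds, a finer comparison with the edge-based method, and a theory for other motifs such as the four-node clique.

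We answer these questions for cliques of any fixed size.

- **Concentration.** Theorem 1 bounds the noise with the optimal leading constant, down to the density at which each node lies in one motif on average. For triangles it implies the earlier bound when $n\alpha p\gtrsim\log n$. Below that level the earlier bound can fail (Proposition 1).
- **Exact performance.** Theorem 2 gives the threshold at which the spectral embedding becomes informative, its limiting law above the threshold, and the limiting error for two communities.
- **Comparison.** Corollary 2 gives a necessary and sufficient condition for a clique motif to beat edges.

Section 2 sets out the model and Section 3 states the results. Sections 4 and 5 discuss them. All proofs are in the Supplementary Material.

### 1.1 Related works

The closest works are Guo et al. (2022) and Paul et al. (2018). For unweighted triangles, Theorem 2 of the latter bounds the noise by $C\max\{n^3p^5,\,np\log^2n\}^{1/2}$, and its authors raise the question of reaching $\sqrt{n^2p^3}$. We show that the true order is $\sqrt{n^3p^5+n^2p^3}$ when $n^2p^3\gg\log^2 n$ and $p$ is bounded away from one. Van der Poel et al. (2026) use a related triangle matrix to recover a planted subgraph.

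Motif matrices are polynomial random matrices. General norm bounds for these appear in Rajendran and Tulsiani (2022) and Bandeira et al. (2025). For dense graph matrices, Xu et al. (2026) find sharp growth rates, and Potechin and Xu (2026) obtain sharp constants and Chebyshev expansions for a class of shapes. Our setting also requires sparse graphs, inhomogeneous edge probabilities and weight laws that vary with $n$.

Our concentration proof treats a random matrix as a multiplication operator on functions of low degree, and splits it into creation and annihilation parts. This viewpoint is not ours. It is developed by Bandeira et al. (2026), and a related argument for independent entries appears in arXiv:2612.28522. We carry it out for overlapping weighted cliques.

For independent entries, the analogue of Theorem 1 is due to Bandeira and van Handel (2016). The transition in Theorem 2 is of the type found by Baik et al. (2005), and we locate the outliers by the resolvent argument of Benaych-Georges and Nadakuditi (2011). Lebeau et al. (2024) derive clustering errors from Gaussian eigenvector fluctuations under rotationally invariant noise.

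## 2 Framework

We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\Phi$ for the standard normal distribution function. The standard basis of $\mathbb R^n$ is $(\mathbf e_i)$. Put $\mathbf u=n^{-1/2}(1,\dots,1)^\top$ and $\Pi=I-\mathbf u\mathbf u^\top$.

In the WSBM, the labels $g_i\in[K]$ define $K\ge2$ communities of size $n/K$. Each pair $e$ has weight $W_e=A_eV_e$, and all the variables $A_e,V_e$ are independent. The indicator $A_e$ has mean $p$ within communities and $p(1-\lambda)$ between them, where $0\le\lambda<1$. The $V_e$ have a common law on $(0,1]$. Set
$$\alpha=\mathbb EV_e,\qquad \gamma=\mathbb EV_e^2\le\alpha,\qquad \kappa=\gamma/\alpha^2-1 .$$
The weight law, $p$ and $\lambda$ may depend on $n$.

Fix a clique size $r\ge2$, assume $n\ge 2r$, and let $m=\binom r2$. For an $r$-set $Q$ of nodes define
$$T_Q=\Big(\sum_{e\in\binom Q2}V_e\Big)\prod_{e\in\binom Q2}A_e,\qquad W^M_{ij}=\sum_{Q\ni i,j}T_Q\quad(i\ne j),\qquad W^M_{ii}=0. \tag{2.1}$$
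For $r=2$ this is $W$. For $r=3$ it is the weighted motif adjacency matrix of Guo et al. (2022). We use the density parameters
$$d_s=n^{s-1}p^{\binom s2},\qquad d=\min_{2\le s\le r}d_s,\qquad d'=\min_{3\le s\le r}d_s,\qquad \tau=\binom{n-2}{r-2}p^{m-1},$$
with $d'=\infty$ if $r=2$. Since $d_s^2=d_{s-1}d_{s+1}/p$, the sequence $(d_s)$ is log-concave, so $d=\min(d_2,d_r)$.

**Algorithm 1 (Higher-order spectral clustering).**

1. Form $W^M$.
2. Compute orthonormal eigenvectors $\hat u_1,\dots,\hat u_K$ for its $K$ largest eigenvalues. Let $z_i$ be the $i$th row of $\sqrt n(\hat u_1,\dots,\hat u_K)$.
3. Return labels $\hat g_i$ that globally minimize the $K$-means objective on $z_1,\dots,z_n$.

The misclustered fraction is $\ell=\min_\pi n^{-1}|\{i:\hat g_i\ne\pi(g_i)\}|$, where $\pi$ runs over permutations of $[K]$. The loss used by Guo et al. (2022) equals $K\ell$.

## 3 Theoretical analysis

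### 3.1 Higher-order spectral clustering

Let $X=W^M-\mathbb EW^M$ and $\Sigma=\mathbb EX^2$. The first theorem needs no block structure.

**Theorem 1.** *Let $A_e\in\{0,1\}$ and $V_e\in(0,1]$ be independent, with $\mathbb EA_e\le p\le1$ and $\mathbb EV_e^2\le\gamma\le1$. Assume $d_r\ge1$ and put*
$$\sigma_*=d_r\sqrt{\frac\gamma d},\qquad \Delta=d_r\left(\frac{\sqrt{\log n}}{d_2}+\frac{(\log n)^{r-2}}{\sqrt{dd'}}\right).$$
*Then $\|\Sigma\|^{1/2}\le C(r)\sigma_*$. For every deterministic orthogonal projection $\Gamma$ and all $\varepsilon,t>0$, with probability at least $1-n^{-t}$,*
$$\|\Gamma X\Gamma\|\le(2+\varepsilon)\|\Gamma\Sigma\Gamma\|^{1/2}+C(r,\varepsilon,t)\big(n^{-1/(3m)}\sigma_*+\Delta\big). \tag{3.1}$$

The constant 2 cannot be lowered, by Lemma 3 below. For triangles we obtain the following.

**Corollary 1.** *Let $r=3$ and $n^2p^3\ge1$. With probability at least $1-n^{-t}$,*
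$$\|X\|\le CB_n,\qquad B_n=\sqrt{\gamma(n^3p^5+n^2p^3)}+np^2\sqrt{\log n}+\sqrt{1+np^2}\,\log n. \tag{3.2}$$
*In the WSBM with $n\ge4K$ and $0<\lambda\le\lambda_0<1$, on the same event,*
$$K\ell\le \frac{CK^3B_n^2}{(\lambda\alpha n^2p^3)^2} \tag{3.3}$$
*whenever the right side is at most one. The constants depend only on $t$ and $\lambda_0$.*

When $np^2\gtrsim\log n$, we have $B_n\asymp np^2\sqrt{np\gamma+\log n}$. Since $\gamma\le\alpha$, this recovers both bounds of Guo et al. (2022) when $n\alpha p\gtrsim\log n$. The term $\log n$ cannot be dropped.

**Proposition 1.** *Let $r=3$, $K=2$, $p=\lambda=1/2$ and $\epsilon=(\log n)^\beta/n$, where $0<\beta<1$. Let $V_e=1$ with probability $\epsilon$, and $V_e=\epsilon$ otherwise. With probability tending to one,*
$$\|X\|\ge cn\sqrt{\log n/\log\log n}\gg\sqrt{n^3\alpha p^5}.$$

This model meets the hypotheses of Theorem 1 of Guo et al. (2022), so that theorem needs a stronger condition on $n\alpha p$.

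We now turn to exact asymptotics. Assume
$$\frac{\gamma np}{\log n}\to\infty,\qquad \frac{\gamma d'}{(\log n)^{2r-4}}\to\infty,\qquad \liminf\,(1-p+\kappa)>0. \tag{3.4}$$
The middle condition is void for $r=2$. For triangles and a fixed nonconstant weight law, (3.4) says only that $n^2p^3\gg\log^2n$. Define
$$v_2=1-p+\kappa,\qquad v_r=1-p+\frac{\kappa}{m^2}+\frac{1+\kappa/m}{\tau}\quad(r\ge3), \tag{3.5}$$
$$\sigma=m\alpha\tau\sqrt{np\,v_r},\qquad \theta_r=\frac\lambda K\sqrt{\frac{np}{v_r}}. \tag{3.6}$$
Let $w_1,\dots,w_K\in\mathbb R^{K-1}$ be the vertices of a regular simplex, with $\langle w_a,w_b\rangle=K\mathbf 1_{a=b}-1$.

**Theorem 2.** *Fix $K$ and $r$. In the WSBM, assume (3.4) and $\theta_r\to\theta\in[0,\infty)$. All limits below are in probability.*

*(i) $\|\Pi X\Pi\|/\sigma\to2$.*

*(ii) Suppose $\theta>1$. After an orthogonal transformation of $\mathbb R^K$, the empirical law of $(g_i,z_i)$ converges weakly to the law of*
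$$\Big(g,\ \big(1,\ \sqrt{1-\theta^{-2}}\,w_g+\theta^{-1}Z\big)\Big), \tag{3.7}$$
*where $g$ is uniform on $[K]$ and $Z\sim N(0,I_{K-1})$ is independent of $g$. There is $c=c(K,\theta)>0$ such that $c\le\ell\le1-1/K-c$ with probability tending to one. If $K=2$, then*
$$\ell\to\Phi\big(-\sqrt{\theta^2-1}\big). \tag{3.8}$$

*(iii) Suppose $\theta\le1$. For each fixed $C_1$,*
$$\sup_\psi\Big|\frac1n\sum_{i}\psi_{g_i}(z_i)-\frac1K\Big|\to0,$$
*where $\psi$ runs over all $C_1$-Lipschitz maps from $\mathbb R^K$ to probability vectors on $[K]$.*

Part (iii) says that every Lipschitz randomized rounding of the embedding performs like random guessing, even if it is chosen with knowledge of the labels. Exact $K$-means is discontinuous, and we make no separate claim about it when $\theta\le1$.

### 3.2 Comparison with edge-based spectral clustering

Theorem 2 includes $r=2$, so the two methods can be compared through their actual errors.

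**Corollary 2.** *Let $K=2$ and $r\ge3$, and assume (3.4). Suppose $\kappa\to\kappa_0\in(0,\infty]$, $\tau\to\tau_0\in(0,\infty]$, and both $\theta_2$ and $\theta_r$ have limits in $(1,\infty)$. The $r$-clique method has strictly smaller limiting error than the edge-based method if and only if*
$$\tau_0>\tau_*(\kappa_0),\qquad\text{where }\ \tau_*(\kappa)=\frac{m(1+m/\kappa)}{m^2-1}. \tag{3.9}$$

For triangles, $\tau\sim np^2$ and $\tau_*=(9+3\kappa)/(8\kappa)$. For four-node cliques, $\tau\sim n^2p^5/2$ and $\tau_*=(36+6\kappa)/(35\kappa)$. The same criterion decides which method has the lower detection threshold in $\lambda$.

## 4 Discussions

**Methodology.** The terms of $v_r$ explain the comparison. The edge noise $1-p$ is unchanged by the motif. The weight noise $\kappa$ is divided by $m^2$. The last term is new noise from the random number of cliques through an edge.

The gain therefore depends on the relative dispersion of the weights and not on their scale. It satisfies $\theta_r^2/\theta_2^2<m^2$, and there is no gain if $\kappa=0$. Also $v_r\ge1-p$. So in this model, with $p$ bounded away from one, discarding the weights and clustering edges gives at least as large a value of $\theta$ as any clique motif.

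**Theory.** The clique structure enters the proof at one main point. A freshly attached clique can be read off from the neighborhood of any of its new nodes. This makes the creation operator nearly a multiple of an isometry in the homogeneous model, which yields both the constant 2 and the semicircle law.

**Extensions.** Theorem 2 also covers fixed weight laws with exponential tails. One conditions on all weights being at most $C\log n$ and rescales, so that (3.4) is read with $\gamma\asymp(\log n)^{-2}$. We do not claim that the exponent $2r-4$ in (3.4) is optimal.

## 5 Conclusion

At the detection scale, clique-based spectral clustering under the WSBM is governed by the single parameter $\theta_r$. Motifs help exactly when the weight noise they remove exceeds the counting noise they add. Motifs other than cliques, and community-dependent weights, are not covered by Theorem 2.

# Supplementary Material

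## A. Proof of main results

We first state three lemmas, which are proved in Section B.

Let $\omega_e$ be independent random elements indexed by pairs of nodes, such as $\omega_e=(A_e,V_e)$. Let $\mathcal K_e$ be the mean-zero subspace of $L^2(\omega_e)$. For an edge set $G$, put $\mathcal K_G=\bigotimes_{e\in G}\mathcal K_e$, with $\mathcal K_\emptyset=\mathbb R$. The Hoeffding decomposition gives the orthogonal sum
$$\mathcal H:=L^2(\Omega;\mathbb R^n)=\bigoplus_{(i,G)}\mathbf e_i\otimes\mathcal K_G .$$
Let $\mathcal H_q$ be the part with $|G|\le q$. Its elements are said to have degree at most $q$. Random matrices act on $\mathcal H$ by multiplication.

For each $r$-set $Q$, let $t_Q$ be a bounded centered function of $(\omega_e)_{e\in\binom Q2}$. For $E,F\subseteq\binom Q2$, let $t_Q[E,F]:\mathcal K_F\to\mathcal K_E$ be multiplication by $t_Q$ followed by projection. For $0\le a\le1$, call the family *$a$-regular* if
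$$\|t_Q[E,F]\|\le2m^2p^{\,m-(|E|+|F|)/2}\times\begin{cases}a,&E\cap F=\emptyset,\\ 1,&\text{otherwise.}\end{cases} \tag{A.1}$$

**Lemma 1 (Regularity).** *In the setting of Theorem 1, the family $T_Q-\mathbb ET_Q$ is $\sqrt\gamma$-regular. Suppose also that $\omega_e$ includes an indicator $A_e^0\ge A_e$, that $(A_e,A_e^0)$ is independent of $V_e$, and that $\mathbb EA^0_e\le p$ and $\mathbb E(A^0_e-A_e)\le\lambda p$. Define $T_Q^0$ from $(A^0,V)$. Then the centered differences $T^0_Q-T_Q$ are $\sqrt{\lambda\gamma}$-regular.*

**Lemma 2 (Splitting).** *Let $(t_Q)$ be $a$-regular and $d_r\ge1$. Let $X_{ij}=\sum_{Q\ni i,j}t_Q$ for $i\neq j$, $X_{ii}=0$ and $\Sigma=\mathbb EX^2$. Put $\sigma_a=ad_r/\sqrt d$ and $\delta=n^{-1/(3m)}\sigma_a+\Delta$. Then $\|\Sigma\|^{1/2}\le C(r)\sigma_a$.*

*Moreover, there is an operator $L$ with $L\mathcal H_q\subseteq\mathcal H_{q+m}$ and $L^*\mathcal H_q\subseteq\mathcal H_q$ for all $q$, with the following properties. For $q\le C_0\log n$, every unit vector $\phi\in\mathcal H_q$ and every $i$,*

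- *(a) $\|(X-L-L^*)\phi\|\le C\delta$;*
- *(b) $\big|\|L\phi\|-\|\Sigma^{1/2}\phi\|\big|\le C\delta$;*
- *(c) $\|\mathbf e_i^\top L\phi\|+\|\mathbf u^\top L\phi\|\le C\delta$.*

*Here $C=C(r,C_0)$.*

Let $\nu$ be the semicircle law on $[-2,2]$.

**Lemma 3 (Homogeneous noise).** *Assume (3.4) and $\lambda=0$, and put $Y=\Pi X\Pi/\sigma$. Then $\sigma\asymp\sigma_*$, $\Delta=o(\sigma)$ and $\Pi\Sigma\Pi=(1+o(1))\sigma^2\Pi$. In probability, $\|Y\|\to2$, and for every $f$ continuous near $[-2,2]$,*
$$\max_{i,j}\Big|f(Y)_{ij}-\mathbf 1_{i=j}\int f\,d\nu\Big|\to0. \tag{A.2}$$

### Proof of Theorem 1

We prove the result for every $a$-regular family, with $\sigma_a$ in place of $\sigma_*$. This suffices by Lemma 1. The bound on $\Sigma$ is part of Lemma 2.

Let $k=\lceil(1+t)\log n/(2\log(1+\varepsilon/2))\rceil$ and $q=km$. For a unit vector $\phi\in\mathcal H_q$, Lemma 2 gives
$$|\langle\phi,\Gamma X\Gamma\phi\rangle|\le2\|L\Gamma\phi\|+C\delta\le2\|\Gamma\Sigma\Gamma\|^{1/2}+C'\delta=:R.$$
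The compression of $\Gamma X\Gamma$ to $\mathcal H_q$ is self-adjoint, so its norm is at most $R$. The vectors $(\Gamma X\Gamma)^j\mathbf e_i$ lie in $\mathcal H_q$ for $j\le k$. Hence
$$\mathbb E\operatorname{tr}(\Gamma X\Gamma)^{2k}=\sum_i\|(\Gamma X\Gamma)^k\mathbf e_i\|_{\mathcal H}^2\le nR^{2k}.$$
Markov's inequality gives $\mathbb P\{\|\Gamma X\Gamma\|>(1+\varepsilon/2)R\}\le n^{-t}$. ∎

### Proof of Corollary 1

Take $\Gamma=I$, $d'=n^2p^3$ and $d=\min(np,n^2p^3)$ in Theorem 1 to get (3.2).

Let $h_1$ and $h_2$ be the within- and between-community values of $\mathbb EW^M_{ij}$. Direct counting gives
$$h_1-h_2=3\alpha p^3\lambda\Big\{\Big(\frac nK-2\Big)(2-\lambda)+(K-2)\frac nK(1-\lambda)^2\Big\}\ge c\alpha\lambda np^3 .$$
The matrix $\mathbb EW^M+h_1I$ is block-constant and positive semidefinite of rank $K$. Its smallest positive eigenvalue is $\chi=n(h_1-h_2)/K$. Adding $h_1I$ to $W^M$ does not change the algorithm.

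The deterministic Davis–Kahan and $K$-means lemmas of Lei and Rinaldo (2015, Lemmas 5.1 and 5.3) give $K\ell\le CK\|X\|^2/\chi^2$, provided $K\|X\|^2/\chi^2$ is below an absolute constant. This proves (3.3). ∎

### Proof of Proposition 1

By Chernoff's bound, with probability tending to one every pair has at least $n/20$ common neighbors. Then $W^M_{ij}\ge n/20$ for every edge $ij$ of weight one, whereas $\mathbb EW^M_{ij}\le3n\alpha=o(n)$.

For each node of the first community, count its edges of weight one to the second. These counts are independent with law $\mathrm{Bin}(n/2,\epsilon/4)$. Put $k=\lfloor\log n/(2\log\log n)\rfloor$. Each count equals $k$ with probability at least
$$(n\epsilon/8k)^ke^{-n\epsilon}\ge n^{-1/2-o(1)}.$$
So, with probability tending to one, some row of $X$ has norm at least $n\sqrt k/25$. Finally, $\alpha\le2\epsilon$ gives $\sqrt{n^3\alpha p^5}\le n(\log n)^{\beta/2}$. ∎

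### Proof of Theorem 2

Matrix error terms are in operator norm.

**Step 1: Reduction to noise independent of the labels.** By symmetry, the claims do not depend on which balanced labeling is used. Draw independent uniform labels $\tilde g_i$, and obtain a balanced $g$ by changing $O_P(\sqrt n)$ of them. Independently draw the weights and uniform variables $\zeta_e$ on $[0,1]$. Put $A^0_e=\mathbf 1\{\zeta_e\le p\}$ and $A_e=\mathbf 1\{\zeta_e\le p_e\}$, where $p_e$ is the edge probability under $g$. Expectations of motif matrices are taken given $g$.

Let $X^0$ be the centered motif matrix of $(A^0,V)$, and let $Y=\Pi X^0\Pi/\sigma$. Then $Y$ is independent of $\tilde g$ and satisfies Lemma 3. By (3.4),
$$np/v_r\asymp d\alpha^2/\gamma\ge d\gamma\to\infty .$$
Since $\theta_r$ is bounded, $\lambda\to0$. Lemma 1 and the version of Theorem 1 for regular families now give
$$\|X^0\|=O_P(\sigma),\qquad\|X-X^0\|=O_P(\sqrt\lambda\,\sigma_*+\Delta)=o_P(\sigma). \tag{A.3}$$
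Together with Lemma 3, this proves (i).

The entry $\mathbb EW^M_{ij}$ is $m\alpha p\tau$ times the average of $(1-\lambda)^{c(Q)}$ over $Q\ni i,j$, where $c(Q)$ counts the between-community pairs of $Q$. The average of $c(Q)$ is
$$\mathbf 1\{g_i\ne g_j\}+(m-1)(1-1/K)+O(1/n).$$
So the within- and between-community entries satisfy $h_1\sim h_2\sim m\alpha p\tau$ and $h_1-h_2=(1+o(1))m\alpha p\tau\lambda$.

Let $S$ have rows $w_{\tilde g_i}^\top/\sqrt n$. Replacing $\tilde g$ by $g$ changes $S$ by $o_P(1)$. Also $h_1/\sigma\to0$, because $v_r$ is bounded below. Therefore
$$W^M/\sigma=\rho\,\mathbf u\mathbf u^\top+\theta SS^\top+X^0/\sigma+o_P(1),\qquad \rho\sim\sqrt{np/v_r}\to\infty .$$
It follows that $\|\hat u_1-\mathbf u\|=O_P(1/\rho)$ for a suitable sign. With $\hat\Pi=I-\hat u_1\hat u_1^\top$ we have $\rho\|\hat\Pi\mathbf u\|^2=o_P(1)$, and hence
$$N:=\hat\Pi W^M\hat\Pi/\sigma=Y+\theta SS^\top+o_P(1). \tag{A.4}$$

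By (A.2), the spectral distribution of $Y$ tends to $\nu$. Weyl's inequalities show that the $K-1$ largest eigenvalues of $N$ are at least $2-o_P(1)$, and that all others are at most $2+o_P(1)$. In particular, $\hat U=(\hat u_2,\dots,\hat u_K)$ consists of $K-1$ leading eigenvectors of $N$.

The rows of $\sqrt nS$ are independent, bounded, centered and isotropic. Given $Y$, each entry of $S^\top f(Y)S$ has variance $O(\|f(Y)\|^2/n)$. Thus
$$S^\top f(Y)S\to\Big(\int f\,d\nu\Big)I_{K-1}. \tag{A.5}$$
We also use the standard identities, valid for $x>1$ and $z=x+1/x$,
$$\int\frac{d\nu(y)}{z-y}=\frac1x,\qquad\int\frac{d\nu(y)}{(z-y)^2}=\frac1{x^2-1}. \tag{A.6}$$

**Step 2: The embedding for $\theta>1$.** Put $z=\theta+1/\theta$ and $f(y)=\theta/(z-y)$. By (A.4)–(A.6),
$$(N-z)f(Y)S=-\theta S+\theta SS^\top f(Y)S+o_P(1)=o_P(1),$$
and $S^\top f(Y)^2S\to(1-\theta^{-2})^{-1}I$. All eigenvalues of $N$ other than the leading $K-1$ stay away from $z$. Hence, for some orthogonal $O$,
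$$\hat UO=\sqrt{1-\theta^{-2}}\,f(Y)S+o_P(1). \tag{A.7}$$
The error is also $o_P(1)$ in Frobenius norm, since $K$ is fixed.

Let $H=f(Y)-I$. Row $i$ of $\sqrt nf(Y)S$ is $w_{\tilde g_i}+\sum_jH_{ij}w_{\tilde g_j}$. By (A.2), uniformly in $i,j$,
$$H_{ij}\to0,\qquad (H^2)_{ij}-\mathbf 1_{i=j}/(\theta^2-1)\to0 .$$
Condition on $Y$ and take $i\ne i'$. In the two corresponding sums, discard the negligible terms $j\in\{i,i'\}$. By Lindeberg's theorem, the sums converge jointly to independent $N(0,I/(\theta^2-1))$ vectors, independent of $(\tilde g_i,\tilde g_{i'})$. The convergence is uniform in the pair.

So the empirical average of any bounded Lipschitz function of label and row has a convergent conditional mean and a vanishing conditional variance. With (A.7) and $\|\hat u_1-\mathbf u\|\to0$, this proves (3.7).

**Step 3: The $K$-means step.** We use the following stability theorem (Pollard, 1982; Graf and Luschgy, 2000, Section 4). Suppose probability measures converge weakly, together with their second moments, to a measure with infinite support. Then their optimal $K$-means center sets are eventually bounded, and every limit point is optimal for the limit. An optimal set for the limit consists of $K$ distinct points, each the mean of its Voronoi cell.

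Here $n^{-1}\sum_i\|z_i\|^2=K$, which equals the second moment in (3.7). Apply the theorem along almost surely convergent subsequences. Voronoi boundaries are null for the Gaussian mixture in (3.7), so every limit point of $\ell$ is the error of an optimal partition of that mixture. The optimal center sets form a compact family on which the error is continuous. It remains to study one such partition.

Let $\pi_{ab}$ be the mass that component $a$ gives to cell $b$. All $\pi_{ab}$ are positive, so the error is positive. The accuracy averaged over all matchings of cells to labels is $1/K$. If the best matching also had accuracy $1/K$, all matchings would tie. Comparing matchings that differ by a transposition would then show that $\pi_{ab}-\pi_{a'b}$ does not depend on $b$. Since rows sum to one, all rows of $(\pi_{ab})$ would be equal.

To exclude this, let $c(x)$ be the center nearest to $x$. Then $\langle c(x+h)-c(x),h\rangle\ge0$, strictly if $x$ and $x+h$ are interior to different cells. The differences of the component means span $\mathbb R^{K-1}$, so one such difference $h$ is not orthogonal to the difference of two given centers. Repeated translation by $h$ eventually leaves one of those two cells. So the inequality is strict on a nonempty open set. Integrating shows that two components give different means to $c(\cdot)$. Their rows differ, and the error is below $1-1/K$.

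Now let $K=2$. After rescaling, the mixture is the law of $\xi=\pm t+Z$, with a fair sign and $t=\sqrt{\theta^2-1}$. Centers $c\pm b$ with $b\ge0$ have cost $\mathbb E(|\xi-c|-b)^2$. Minimizing over $b$ leaves
$$\mathbb E\xi^2+c^2-M(c)^2,\qquad M(c)=\mathbb E|\xi-c|=\mathbb E\max(|\xi|,|c|).$$
For $c>0$ put $P_c=\mathbb P(|\xi|<c)$ and $R_c=\mathbb E(|\xi|-c\mid|\xi|>c)$. Then
$$M(c)M'(c)-c=(1-P_c)(P_cR_c-c).$$
Let $y=(t-c)_+$. Bounding the normal density gives $P_c\le c\sqrt{2/\pi}\,e^{-y^2/2}$. The function $x\mapsto\mathbb E(Z-x\mid Z>x)$ is decreasing, and $R_c$ is a mixture of its values at $c-t$ and $c+t$. Hence
$$R_c\le y+\mathbb E(Z\mid Z>-y)\le y+\sqrt{2/\pi}.$$
Since $\sqrt{2/\pi}<0.8$ and $0.8(y+0.8)<1+y^2/2\le e^{y^2/2}$, we get $P_cR_c<c$. The cost is therefore uniquely minimized at $c=0$. That partition has error $\Phi(-t)$, which proves (3.8).

**Step 4: The case $\theta\le1$.** Let $x$ be a column of $\hat U$, with eigenvalue $\mu$ for $N$. We claim that $(2-Y)x\to0$.

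Pass to a subsequence along which the estimates of Step 1 hold almost surely. For (A.5), polynomials suffice. For each outcome, pass to a further subsequence with $\mu\to\mu_0\ge2$ and $\theta S^\top x\to b$. Then
$$(\mu_0-Y)x=Sb+o(1).$$
If $\mu_0>2$, inverting and using (A.5) gives $b=\theta b\int(\mu_0-y)^{-1}d\nu$. The integral is below one, so $b=0$. Then $x\to0$, which is impossible for a unit vector. Hence $\mu_0=2$.

Now apply $(z-Y)^{-1}$ with $z>2$. The left side has norm at most $1+o(1)$, so $\|b\|^2\int(z-y)^{-2}d\nu\le1$. Letting $z\downarrow2$ gives $b=0$ by (A.6). This proves the claim.

Fix $\varepsilon>0$. Let $\mathcal E$ be spanned by $\mathbf u$ and the eigenvectors of $Y$ with eigenvalue at least $2-\varepsilon$. This space is independent of $\tilde g$, and $\dim\mathcal E\le\varepsilon n$ with probability tending to one. By the claim, $\hat u_1,\dots,\hat u_K$ are all within $o_P(1)$ of $\mathcal E$.

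For $U\in\mathbb R^{n\times K}$ with rows $U_i$, columns in $\mathcal E$ and $\|U\|_F\le\sqrt K$, put
$$\Psi(U,\psi)=\frac1n\sum_i\psi_{\tilde g_i}(\sqrt nU_i)-\frac1K .$$
Fix $t\in(0,1)$ and condition on $Y$. We use three facts.

- For fixed $U$ and $\psi$, Hoeffding's inequality gives $\mathbb P(|\Psi|>t)\le2e^{-2nt^2}$.
- The function $\Psi$ is $C_1$-Lipschitz in $U$ for the Frobenius norm, and these $U$ have a $t$-net of size at most $(3\sqrt K/t)^{K\varepsilon n}$.
- At most $tn$ rows of $\sqrt nU$ lie outside the ball of radius $\sqrt{K/t}$. By Arzelà–Ascoli, the maps $\psi$ have a finite uniform $t$-net on this ball, independent of $n$.

For $\varepsilon$ small in terms of $t$, a union bound gives $\sup|\Psi|\le(C_1+3)t$ with probability tending to one. Projecting the eigenvectors onto $\mathcal E$ and replacing $g$ by $\tilde g$ each cost $o_P(1)$. Since $t$ is arbitrary, (iii) follows. ∎

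### Proof of Corollary 2

Condition (3.4) for $r$ implies (3.4) for edges. By (3.5),
$$\frac{\theta_2^2}{\theta_r^2}=\frac{v_r}{v_2}=1-\frac{\kappa(1-m^{-2})}{1-p+\kappa}\Big(1-\frac{\tau_*(\kappa)}\tau\Big).$$
The factor in front of the last bracket is bounded away from zero. So the limit is below one exactly when (3.9) holds. The limit in (3.8) is strictly decreasing in $\theta$. ∎

## B. Proof of auxiliary lemmas

### Proof of Lemma 1

Let $\xi\in[0,1]$ be a function of $\omega_e$. Multiplication by $\xi$ on $\mathbb R\oplus\mathcal K_e$ has constant block $\mathbb E\xi$. Its off-diagonal blocks have norm at most $(\mathbb E\xi^2)^{1/2}$, and its last block has norm at most one. For $A_e$ these three bounds are $p,\sqrt p,1$. For $A_eV_e$ they are $p\sqrt\gamma,\sqrt{p\gamma},1$. Replacing $A_e$ by $A^0_e-A_e$ multiplies the first two bounds by $\sqrt\lambda$.

The blocks of a product over distinct edges are tensor products of one-edge blocks. Now $T_Q$ is a sum of $m$ such products, each with one weighted edge. By telescoping, $T^0_Q-T_Q$ is a sum of $m^2$ such products, each with one weighted edge and one factor $A_e^0-A_e$. This gives (A.1), with $m^2$ in place of $2m^2$, before centering.

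Centering removes the block $[\emptyset,\emptyset]$ and changes each other diagonal block by at most $m^2p^m$. ∎

### Proof of Lemma 2

Put $b=\log n$. Let $\operatorname{supp}G$ be the set of nodes incident to $G$.

**Step 1: Moves.** A *move* is a tuple $(Q,i,j,E,F)$ with distinct $i,j\in Q$ and $E,F\subseteq\binom Q2$. It acts on the state $(j,G)$ if $G\cap\binom Q2=F$. It sends that state to $(i,(G\setminus F)\cup E)$ through the block $t_Q[E,F]\otimes I$. Multiplication by $X$ is the sum of all moves. Moves with $E=F=\emptyset$ vanish, and the rest fall into boundedly many isomorphism types.

We use the Schur test, which follows from Cauchy–Schwarz. Suppose an operator is a sum of blocks of norm at most $\beta$, at most $N_1$ blocks leave any state, and at most $N_2$ enter any state. Then its norm is at most $\beta\sqrt{N_1N_2}$.

Root $E$ at $i$ and put $s(E)=|\{i\}\cup\operatorname{supp}E|$. Call a nonempty $E$ *complete* if it is the complete graph on these $s(E)$ nodes, and *incomplete* otherwise. Do the same for $F$ with root $j$.

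Let $N_E$ be the largest number of copies of the rooted graph $E$, with a prescribed root, in a graph with $q+m$ edges. Then $N_E\le Cb^{s(E)-1}$. If $E$ is complete and $s(E)\ge3$, then $N_E\le Cb^{s(E)-2}$, because two non-root nodes can be chosen as one edge.

For a given type, at most $Cn^{r-s(F)}N_F$ moves leave a state of $\mathcal H_q$, and at most $Cn^{r-s(E)}N_E$ enter a state of $\mathcal H_{q+m}$. By (A.1), any collection of blocks of this type has norm on $\mathcal H_q$ at most
$$Cd_r\sqrt{\eta_E\eta_F},\qquad \eta_E=\frac{N_E}{n^{s(E)-1}p^{|E|}}, \tag{B.1}$$
with an extra factor $a$ if $E\cap F=\emptyset$. Here $\eta_\emptyset=1$ and
$$\eta_E\le C\begin{cases}b/d_2,&E\text{ complete},\ s(E)=2,\\ b^{r-2}/d',&E\text{ complete},\ s(E)\ge3,\\ b^{r-1}n^{-1/m}/d,&E\text{ incomplete}.\end{cases} \tag{B.2}$$
To check the last line, note that $s(E)\ge3$ and $|E|<\binom{s(E)}2$. If $p\le n^{-1/m}$, the denominator of $\eta_E$ is at least $d/p\ge dn^{1/m}$. Otherwise it is at least $n^2p^{m-1}\ge d_2n^{2/m}$. In particular, $\eta_E\le Cb^{r-1}/d$ for every nonempty $E$.

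On $\mathcal H_0$ only moves with $F=\emptyset$ act, and then $N_E\le C$ and $\eta_E\le C/d$. Thus $\|\Sigma\|^{1/2}=\|X|_{\mathcal H_0}\|\le C\sigma_a$.

**Step 2: Moves with $E$ and $F$ both nonempty.** There are four cases.

1. One of $E,F$ is incomplete. Then (B.1) is at most $Cd_rb^{r-1}n^{-1/(2m)}/d\le Cd_r/d\le C\Delta$. The last inequality holds because $d$ equals $d_2$ or $d'$.
2. Both are complete and one has at least three nodes. Then $r\ge3$, and (B.1) is at most $Cd_rb^{r-2}/\sqrt{dd'}\le C\Delta$.
3. Both are complete on two nodes and $E\ne F$. Then $E\cap F=\emptyset$ and $r\ge3$. Since $d_r\ge1$, we have $d_2\ge n^{1-2/r}\ge n^{1/3}$. The norm is at most $Cad_rb/d_2\le C\sigma_ab/\sqrt{d_2}\le C\delta$.
4. $E=F=\{ij\}$. These moves preserve $G$. For fixed $G$ they form a block matrix with at most $2q$ nonzero blocks, each of norm at most $Cn^{r-2}p^{m-1}=Cd_r/d_2$. Its norm is at most $C\sqrt q\,d_r/d_2\le C\Delta$.

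**Step 3: Creation moves.** These are the moves with $F=\emptyset\ne E$. The moves with $E=\emptyset\ne F$ are their adjoints. Call a creation move *principal for $G$* if $E$ is complete and $Q\setminus\{j\}$ is disjoint from $\operatorname{supp}G$. Let $L$ act on each state $(j,G)$ by the moves principal for $G$.

By (B.1) and (B.2), creation moves with incomplete $E$ have norm at most $C\sigma_ab^{r/2}n^{-1/(2m)}\le C\delta$.

If $Q\setminus\{j\}$ must meet $\operatorname{supp}G$, the number of moves leaving a state drops from $Cn^{r-1}$ to $Cbn^{r-2}$. These moves have norm at most $C\sigma_ab^{r/2}n^{-1/2}\le C\delta$.

The adjoints lower the degree, so they obey the same bounds on $\mathcal H_q$. With Step 2, this proves (a).

**Step 4: Orthogonality.** Suppose a principal move takes $(j,G)$ to $(i,G')$. Since $i\notin\operatorname{supp}G$, the graph $E$ is the complete graph on $i$ and its neighbors in $G'$. So $(i,G')$ determines $E$, and hence $G=G'\setminus E$. Writing $\phi=\sum_G\phi_G$ with $\phi_G\in\mathbb R^n\otimes\mathcal K_G$, we conclude that the vectors $L\phi_G$ are orthogonal.

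For fixed $G$, let $L_G:\mathcal H_0\to\mathcal H$ apply the moves principal for $G$ to the states $(j,\emptyset)$. These moves involve no edge of $G$, so $\|L\phi_G\|=\|(L_G\otimes I)\phi_G\|$. The two estimates of Step 3, applied with the fixed set $\operatorname{supp}G$, give $\|L_G-X|_{\mathcal H_0}\|\le C\delta$. Since $(X|_{\mathcal H_0})^*X|_{\mathcal H_0}=\Sigma$,
$$\big|\|L\phi_G\|-\|\Sigma^{1/2}\phi_G\|\big|\le C\delta\|\phi_G\| .$$
Minkowski's inequality over $G$ proves (b).

For (c), prescribing $i$ reduces the number of moves leaving a state to $Cn^{r-2}$. So $\|\mathbf e_i^\top L\phi\|\le C\delta$, as in Step 3. Finally, the $(i,G')$ component of $L\phi$ vanishes unless $i\in\operatorname{supp}G'$. Cauchy–Schwarz and (b) give
$$\|\mathbf u^\top L\phi\|\le\sqrt{2(q+m)/n}\,\|L\phi\|\le C\delta.\qquad∎$$

### Proof of Lemma 3

**Step 1: The variance.** By (3.4), $\alpha^2v_r\asymp\gamma(1+1/\tau)$. Also $np\tau\asymp d_r$. Hence $\sigma\asymp\sigma_*$, and
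$$\frac\Delta{\sigma_*}\le\sqrt{\frac{\log n}{\gamma d_2}}+\frac{(\log n)^{r-2}}{\sqrt{\gamma d'}}\to0 .$$
So Lemma 2 applies with $a=\sqrt\gamma$ and $\delta=o(\sigma)$.

By permutation symmetry, $\Pi\Sigma\Pi$ is a multiple of $\Pi$. By Lemma 2(b), it suffices to show that $\|Lx\|\sim\sigma$ for $x=(\mathbf e_1-\mathbf e_2)/\sqrt2$.

For a node set $U$ of size $s\in[2,r]$, let $\xi_U$ be the component of $T_Q$ in $\mathcal K_{\binom U2}$. It is the same for all $Q\supseteq U$. Put $\beta_s=\mathbb E\xi_U^2$. Since the coordinates of $x$ sum to zero,
$$(Lx)_i=\sum_{s=2}^r\binom{n-s}{r-s}\sum_{U\ni i,\,|U|=s}\xi_U\Big[\sum_{j\in U\setminus\{i\}}x_j-\frac{r-s}{n-s}\sum_{j\in U}x_j\Big].$$
The squared bracket is $1/2+O(1/n)$ when $U$ contains exactly one of $1,2$ and $i\notin\{1,2\}$. There are $2(s-1)\binom{n-2}{s-1}$ such pairs $(i,U)$. The squared brackets of all other pairs sum to $O(n^{s-2})$. The $\xi_U$ are orthogonal, so
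$$\|Lx\|^2\sim\sum_{s=2}^r\frac{n^{s-1}}{(s-2)!}\binom{n-s}{r-s}^2\beta_s. \tag{B.3}$$
By (A.1), term $s$ is $O(\gamma d_r^2/d_s)=O(\sigma^2d/d_s)$.

For a single edge, $\xi_e=p^{m-1}\{A_e(V_e+(m-1)\alpha)-m\alpha p\}$. Term $2$ therefore equals
$$m^2\alpha^2np\tau^2(1-p+\kappa/m^2).$$
This settles $r=2$. For $r\ge3$, the top component is the orthogonal sum
$$\xi_Q=m\alpha\prod_e(A_e-p)+\sum_eA_e(V_e-\alpha)\prod_{e'\ne e}(A_{e'}-p).$$
So term $r$ is asymptotic to
$$m^2\alpha^2np\tau(1-p)^{m-1}(1-p+\kappa/m).$$

By passing to subsequences, assume that $p\to0$ or that $p$ is bounded below. In the first case the terms $2<s<r$ are negligible, because $d_s^2=d_{s-1}d_{s+1}/p\ge d^2/p$. In the second case all terms $s\ge3$ are negligible, and so is the last term of $v_r$. In both cases (B.3) is asymptotic to $\sigma^2$.

Theorem 1 with $\Gamma=\Pi$ now gives $\|Y\|\le2+o_P(1)$.

**Step 2: The entrywise law.** Write $\approx$ for equality up to an operator whose norm on functions of degree at most $C_0\log n$ is $o(1)$, for every fixed $C_0$. Put $J=\Pi L\Pi/\sigma$. Lemma 2 and Step 1 give, uniformly in $i$,
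$$Y\approx J+J^*,\qquad J^*J\approx\Pi,\qquad \mathbf e_i^\top J\approx0,\qquad J^*\mathbf e_i\approx0 .$$
The second relation follows from $\|J\phi\|=\|\Pi\phi\|+o(\|\phi\|)$ by polarization. The fourth is the adjoint of the third.

Define the Chebyshev polynomials by $P_0=1$, $P_1(y)=y$ and $P_{k+1}(y)=yP_k(y)-P_{k-1}(y)$. They satisfy $\int P_k\,d\nu=0$ for $k\ge1$. Induction using $J^*J\approx\Pi$ gives, for fixed $k\ge1$,
$$\Pi P_k(Y)\approx\sum_{l=0}^kJ^l(J^*)^{k-l}.$$
Every term begins with $J$ or ends with $J^*$. So multiplication by the scalar $\zeta=(\Pi P_k(Y))_{ij}$ has norm at most some positive $\epsilon_n\to0$ on functions of degree at most $C_0\log n$, uniformly in $i,j$.

The degree of $\zeta$ is at most $km$. Take $C_0=3km$ and $h=\lceil2\log n\rceil$. Applying the bound $h$ times to the constant function gives $\mathbb E\zeta^{2h}\le\epsilon_n^{2h}$. Hence $\mathbb P(|\zeta|>3\epsilon_n)\le n^{-4}$, and we may take a union bound over $i,j$.

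The matrix $P_k(Y)-\Pi P_k(Y)=P_k(0)\mathbf u\mathbf u^\top$ has entries $O(1/n)$. This proves (A.2) for polynomials. Uniform approximation and $\|Y\|\le2+o_P(1)$ extend it to continuous $f$. Taking traces shows that the spectral distribution tends to $\nu$, so $\|Y\|\to2$. ∎
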